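# Learning Smooth Targets in Every Dimension: Sharp Rates under Product Distributions and the Advantage of Tree Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consistency rates of tree learners are usually compared with the minimax rate $n^{-\beta/(2\beta+d)}$. This benchmark hides constants that depend on the dimension $d$, and it is uninformative once $d$ exceeds $\log n$. This paper determines the minimax rate with constants free of $d$. Suppose that the features are independent, with marginal densities bounded above and below, and that the target has integer smoothness $\beta$ with respect to the sup norm on $[0,1]^d$. For all $d\le e^{\sqrt n}$, the minimax excess classification error and the minimax root mean squared error both have order
$$n^{-\beta/(2\beta+d)}\,\min\{d,\log n\}^{-(\beta+1)/2}.$$
The proof rests on an inequality between the Influence of a real-valued function and its description length. For Lipschitz targets and $(\log n)^4\le d\le e^{\sqrt n}$, a quasi-polynomial ensemble of grid-based trees attains the optimal error $1/\log n$. A single tree with as many leaves has worst-case error of order $1/\log\log n$ at best. Our estimators are not computationally efficient.

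**Keywords** Decision tree · Consistency · Minimax rate · Influence · Metric entropy · Ensemble learning

## 1 Introduction

A decision tree partitions the feature space by axis-parallel cuts and predicts a constant on each leaf (Breiman et al., 1984). In practice, trees are combined into ensembles and applied to data with many more than $\log n$ features. A sample of size $n$ then misses almost all the cells obtained by cutting every feature once. It is natural to ask what can be learned in this regime, and whether an ensemble can learn more than a tree.

Most guarantees for greedy trees rely on structure in the target, such as additivity (Scornet et al., 2015; Klusowski & Tian, 2024). Zheng et al. (2026) instead assume a Lipschitz target and a product feature distribution, and they split by Influence. They obtain the rate $n^{-1/(d+2)}$ for a grid-based tree, forest and boosting algorithm. For fixed $d$ this is the classical minimax rate. They conclude that independence does not make the problem easier, and that further assumptions would be needed to show a benefit of ensembles.

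Both conclusions change when the dependence on $d$ is tracked. Throughout, we measure smoothness in the sup norm, whose balls are the cubes of a grid. We also assume independent features with marginal densities bounded above and below. Our contributions are as follows.

1. For every integer smoothness $\beta$, we determine the minimax rate of classification and regression, uniformly over $d\le e^{\sqrt n}$. The rate stops deteriorating at $d\approx\log n$ and stays at $(\log n)^{-(\beta+1)/2}$, although no sparsity is assumed.
2. We bound the description length of any bounded function on the discrete cube by its $q$-Influence, for $1<q<2$. This yields a Poincaré inequality that can be iterated over derivatives.
3. For $\beta=1$ and $(\log n)^4\le d\le e^{\sqrt n}$, we separate trees from ensembles of the same quasi-polynomial size. Their best worst-case errors have orders $1/\log\log n$ and $1/\log n$, respectively.

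Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 presents the Influence inequalities, Section 5 the minimax rates, and Section 6 the comparison of trees with ensembles. Sections 7 and 8 give limitations and conclusions. All proofs are in the appendices.

## 2 Related Work

**Minimax rates:** For fixed $d$, the rates are due to Stone (1982) and Yang (1999), and the covering numbers to Kolmogorov and Tikhomirov (1959). Bizeul and Klartag (2025) obtain high-dimensional minimax rates for Euclidean Lipschitz functions under log-concave product measures. That class contains all linear functions with unit gradient, so it cannot be learned when $d\gg n$. Austin (2016) shows that sup-norm Lipschitz functions are close to functions of boundedly many coordinates. Benjamini et al. (2016) give sharp quantitative versions on grids. We know of no earlier rate for sup-norm smoothness classes that is sharp in both $n$ and $d$.

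**Trees and ensembles:** Tan et al. (2022) prove lower bounds for single trees on additive models. Mourtada et al. (2020) show that Mondrian forests beat Mondrian trees in fixed dimension when the target is smoother than Lipschitz. Our separation concerns Lipschitz targets in growing dimension and applies to every axis-parallel tree.

**Influence and complexity:** The Fourier entropy–influence conjecture (Friedgut & Kalai, 1996) predicts that a Boolean function of total influence $I$ is concentrated on $2^{O(I)}$ Fourier coefficients. Building on Bourgain and Kalai (1997), Kelman et al. (2020) obtain $2^{O(I\log I)}$. Biau (2026) proves a risk bound of order $I/\sqrt{\log n}$ for monotone functions with influence at most $I$.

Boolean results reach real-valued functions through level sets, which corresponds to the exponent $q=1$ and to smoothness $\beta=1$. Higher smoothness leads us to $q>1$, and we cannot afford a logarithmic loss. We bound description length rather than Fourier sparsity, so our result does not settle the conjecture.

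**Sources of the techniques:** Random splits combined with hypercontractivity appear in Kelman et al. (2020). Reconstruction from sampled rows and columns appears in Holzman et al. (2026) and in arXiv:2612.45248. Eskenazis and Ivanisvili (2022) brought the Bohnenblust–Hille inequality into learning theory. Other borrowed ideas are credited where they are used.

## 3 Preliminaries

**Setting:** We observe $n\ge3$ independent copies of $(X,Y)\in[0,1]^d\times[0,1]$. Let $\mu$ be the law of $X$ and let $\eta(x)=\mathbb E[Y\mid X=x]$. We write $\|\cdot\|_p$ for $L^p$ norms, $\|\cdot\|$ for the $L^2$ norm, and $|\cdot|_p$ for vector norms. When $Y\in\{0,1\}$, $R(h)$ denotes the error of a classifier $h$ and $R^\star$ the Bayes error. Recall that
$$R(\mathbb I\{\hat\eta>1/2\})-R^\star\le2\|\hat\eta-\eta\|.\tag{1}$$

**Trees:** A tree uses axis-parallel cuts and is constant on each leaf. An ensemble is a sum of real-valued trees, clipped to $[0,1]$ for regression and thresholded at $1/2$ for classification.

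**Assumption 1** For an integer $\beta\ge1$, the function $\eta$ is $\beta-1$ times continuously differentiable. For $0\le j<\beta$ and $v_1,\dots,v_j\in[-1,1]^d$, the directional derivative $\partial_{v_1}\cdots\partial_{v_j}\eta$ is $L$-Lipschitz with respect to $|\cdot|_\infty$.

**Assumption 2** The distribution $\mu$ is a product distribution whose marginal densities take values in $[1/\bar p,\bar p]$.

For $\beta=1$, Assumption 1 reads $|\eta(x)-\eta(x')|\le L|x-x'|_\infty$. The learner knows $\beta$, $L>0$ and $\bar p\ge1$, but not $\mu$. The positive constants $c,C$ may change from line to line. They depend only on $\beta,L,\bar p$ and the exponent $q$ below, and never on $n$ or $d$.

Besides standard concentration and information inequalities (Boucheron et al., 2013), we use three results.

- **Hypercontractivity** (O'Donnell, 2014). For $1\le q\le2$ and a function $f$ on the uniform discrete cube, $\sum_S(q-1)^{|S|}\hat f(S)^2\le\|f\|_q^2$.
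- **Bohnenblust and Hille (1931).** If a real $j$-linear form is bounded by 1 on $([-1,1]^d)^j$, then its coefficients satisfy $\sum_I|a_I|^{2j/(j+1)}\le C_j$, with $C_j$ independent of $d$.
- **Haussler and Welzl (1987).** Let $\nu$ be a finitely supported distribution on $\mathbb R^D$ and let $0<\epsilon<1$. Some set of at most $C(D/\epsilon)\log(2D/\epsilon)$ support points meets every halfspace of $\nu$-measure at least $\epsilon$.

## 4 Influence as a Measure of Complexity

### 4.1 Influence Bounds Description Length

For $\varphi:\{\pm1\}^N\to[0,1]$, let $D_i\varphi=(\varphi|_{x_i=1}-\varphi|_{x_i=-1})/2$.

**Definition 1** *($q$-Influence)* $\mathrm{Inf}_q[\varphi]=\sum_i\mathbb E|D_i\varphi|^q$.

**Definition 2** *(Dictionary and size)* A dictionary is a sequence $(\mathcal D_m)_{m\ge1}$, where $\mathcal D_m$ contains at most $e^m$ functions, each mapping at most $m$ signs into $[-1,1]$. The zero function has size 0. Any other function has size $m$ if $m$ is the least index for which it is a member of $\mathcal D_m$ evaluated at distinct variables.

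Size does not charge for the names of the variables. Fix an index $i^*$ maximizing $|\hat\varphi(\{i\})|$, and let $\ell_\varphi=\mathbb E[\varphi\mid x_{i^*}]$. This is a best approximation of $\varphi$ by a function of one variable. Put
$$G_\varphi=\varphi-\ell_\varphi,\qquad w_\varphi=\|G_\varphi\|^2,\qquad e_\varphi(u)=\min\{\|G_\varphi-g\|^2:\mathrm{size}(g)\le2^uw_\varphi\}.$$

**Theorem 1** *Let $1<q<2$. For every $N$ there is a dictionary such that every $\varphi:\{\pm1\}^N\to[0,1]$ satisfies*
$$\sum_{u=0}^\infty e_\varphi(u)\le C\,\mathrm{Inf}_q[\varphi],$$
*where $C$ depends only on $q$.*

In particular, $e_\varphi(u)\le C\,\mathrm{Inf}_q[\varphi]/(u+1)$. The proof splits the variables into two random groups. Descriptions of the rows and of the columns then combine into a description of $\varphi$, and a potential function pays for the overhead.

### 4.2 A Poincaré Inequality for Residuals

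Theorem 1 implies that a function with no correlation with simple sets is small compared with its gradient.

**Theorem 2** *Let $\mu$ satisfy Assumption 2, let $1\le q<2$, and let $u\ge1$ be an integer. There is a family $\mathcal A$ of sets, each determined by at most $2^u+1$ coordinates, with $\log|\mathcal A|\le C4^u\log(2d)$ and the following property. Let $(h_I)$ be finitely many Lipschitz functions, only one if $q=1$, and put*
$$H=\Big(\sum_I|h_I|^q\Big)^{1/q},\quad H'=\Big(\sum_{I,k}|\partial_kh_I|^q\Big)^{1/q},\quad\|h\|_{\mathcal A}=\max_{A,A'\in\mathcal A}|\mathbb E[h\,\mathbb I_{A\cap A'}]|.$$
*Then*
$$\|H\|\le Cu^{-1/q}\|H'\|+C4^u\Big(\sum_I\|h_I\|_{\mathcal A}^q\Big)^{1/q}.$$

## 5 Consistency Rates in Every Dimension

### 5.1 Covering the Target Class

Let $\mathcal F$ consist of the functions $[0,1]^d\to[-1,1]$ that satisfy Assumption 1 with $L=1$. Their $\beta$-th derivatives have bounded $\ell_q$ norm for the Bohnenblust–Hille exponent $q=2\beta/(\beta+1)$. Applying Theorem 2 $\beta$ times therefore gains the factor $u^{-\beta/q}=u^{-(\beta+1)/2}$.

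**Theorem 3** *Under Assumption 2, the class $\mathcal F$ contains the following $L^2(\mu)$-nets of itself.*

*(i) For each integer $u\ge1$, a net of radius $Cu^{-(\beta+1)/2}$ and log-cardinality at most $2^{Cu}\log(2d)$. Each of its members depends on at most $2^{Cu}$ coordinates.*

*(ii) For each integer $M\ge1$, a net of radius $CM^{-\beta}d^{-(\beta+1)/2}$ and log-cardinality at most $(C_*M)^d$, where $C_*\ge2$ is a constant.*

### 5.2 The Estimator and Its Rate

**Algorithm 1** Least squares on an estimated net

1. Use half of the data to choose a distribution $\hat\mu$ satisfying Assumption 2 whose marginal distribution functions are uniformly closest to the empirical ones.
2. Set $M=\lfloor n^{1/(2\beta+d)}/(2C_*)\rfloor$. If $M\ge1$, take net (ii) for $\hat\mu$. Otherwise take net (i) for $\hat\mu$, with $u=\lceil c\log n\rceil$ and $c$ small.
3. Multiply the members of the net by $\max\{1,L\}$ and clip them to $[0,1]$.
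4. Return the member $\hat\eta$ with least squared error on the other half of the data.

Write
$$r_{n,d}=n^{-\beta/(2\beta+d)}\min\{d,\log n\}^{-(\beta+1)/2}.$$

**Theorem 4** *(Consistency rate) Under Assumptions 1 and 2, if $d\le e^{\sqrt n}$, then Algorithm 1 satisfies $\mathbb E\|\hat\eta-\eta\|^2\le Cr_{n,d}^2$.*

**Theorem 5** *(Minimax lower bound) Let $\mu$ be uniform and $Y$ binary. For all $n\ge3$ and $d\ge1$, every learned classifier $\hat h$ satisfies $\mathbb ER(\hat h)-R^\star\ge c\,r_{n,d}$ for some $\eta$ obeying Assumption 1.*

Together with (1), these theorems give the main result.

**Corollary 6** *(Minimax tightness) Under Assumptions 1 and 2, for $d\le e^{\sqrt n}$, the minimax excess classification error and the minimax root mean squared error both lie between $c\,r_{n,d}$ and $C\,r_{n,d}$.*

**Table 1** Comparison of rates

| Result | Smoothness | Dimension | Rate |
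|---|---|---|---|
| Stone (1982); Yang (1999) | $\beta$ | fixed | $\Theta(n^{-\beta/(2\beta+d)})$ |
| Zheng et al. (2026) | 1 | fixed | $O(n^{-1/(d+2)})$ |
| Corollary 6 | integer $\beta$, sup norm | $d\le\log n$ | $\Theta(n^{-\beta/(2\beta+d)}d^{-(\beta+1)/2})$ |
| Corollary 6 | integer $\beta$, sup norm | $\log n\le d\le e^{\sqrt n}$ | $\Theta((\log n)^{-(\beta+1)/2})$ |

In high dimension, the first derivative thus reduces the error by a factor $\log n$, and each further derivative by a factor $\sqrt{\log n}$.

## 6 Applications to Ensemble Learning

Shallow trees on a regular grid suffice to attain the high-dimensional rate.

**Theorem 7** *(Ensembles) Under Assumptions 1 and 2, let $\log n\le d\le e^{\sqrt n}$. One can learn an ensemble whose root mean squared error and expected excess classification error are at most $C(\log n)^{-(\beta+1)/2}$. Its trees cut on one regular grid and have depth $O((\log n)^{\beta+1}\log\log n)$. The total number of leaves is $\exp(O((\log n)^{\beta+2}))$.*

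A single tree is limited by its approximation error, whichever algorithm builds it.

**Theorem 8** *(Single trees) Let $\beta=1$, let $\mu$ be uniform, and let $s\ge16$. If $d\ge C\log s\log\log s$, then*
$$\frac c{\log\log s}\le\sup_\eta\ \inf_{T\text{ with at most }s\text{ leaves}}\big(R(T)-R^\star\big)\le\frac C{\log\log s},$$
*where $\eta$ ranges over the targets satisfying Assumption 1.*

Take $\beta=1$, $n$ large and $(\log n)^4\le d\le e^{\sqrt n}$. The ensemble has excess error $O(1/\log n)$. On some target, every tree with at most as many leaves has excess error $\Omega(1/\log\log n)$. The same bound holds for every tree with at most $n$ leaves.

## 7 Limitations

Our estimators search large nets, and the ensemble has quasi-polynomial size. We do not show that a greedy forest or boosting algorithm attains the rate.

Smoothness is an integer and is measured in the sup norm. The single-tree bound is proved only for $\beta=1$.

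Some regularity of the marginals is unavoidable, because every function from $\{0,1\}^d$ to $[0,1]$ is 1-Lipschitz in the sup norm. We have not sought the weakest such condition, and we do not treat dependent features.

## 8 Conclusions

For independent features with marginal densities bounded above and below, we found the minimax rate over sup-norm smoothness classes of integer order, in all dimensions up to $e^{\sqrt n}$. Features beyond the first $\log n$ cost only a constant factor. For Lipschitz targets and $d\ge(\log n)^4$ in this range, ensembles of grid-based trees attain the rate, while single trees of the same size do not.

## Appendix A: Proof of Theorem 1

### A Potential and Its Gain

Let $\varphi:\{\pm1\}^V\to[0,1]$, $z=(\hat\varphi(\{i\}))_{i\in V}$ and $\tilde q=(q+2)/2$. Define
$$\Phi(\varphi)=\sum_S\sqrt{|S|}\,\hat\varphi(S)^2+|z|_q^q+|z|_{\tilde q}^q .$$
Suppose that $|V|\ge2$. Assign each variable to $V_1$ or $V_2$ by a fair coin, conditioned on both sets being nonempty. Write $x$ and $y$ for the two groups of variables. We call $\varphi(\cdot,y)$ a row and $\varphi(x,\cdot)$ a column. The expected gain is
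$$\Gamma=\mathbb E_{\rm split}\big[\mathbb E_y\Phi(\varphi(\cdot,y))+\mathbb E_x\Phi(\varphi(x,\cdot))\big]-\Phi(\varphi).$$
Abbreviate $G=G_\varphi$, $w=w_\varphi\le1/4$ and $\lambda=\log_2(1/w)$.

**Lemma 9** *We have $\Gamma\ge0$. If $w>0$, then*
$$\sum_S\sqrt{|S|}\,\hat G(S)^2+w\sqrt\lambda+\lambda\sum_S(|S|+1)2^{-|S|}\hat G(S)^2\le C\Gamma.\tag{A1}$$
*Moreover, for each $k\ge1$ there is a set $J$ of at most $2^{Ck}$ variables with*
$$\sum_{|S|\le k,\ S\not\subseteq J}\hat G(S)^2\le C2^{-k}\Gamma.\tag{A2}$$

*Proof* As shown below, each term of $\Phi$ has nonnegative gain for every split. The gain is zero when one side is empty, so we may drop the conditioning when proving lower bounds.

The first term gains $\sum_S(\sqrt{|S\cap V_1|}+\sqrt{|S\cap V_2|}-\sqrt{|S|})\hat\varphi(S)^2$. If $|S|\ge2$, both sides receive at least $|S|/4$ elements with probability at least $1/2$. Hence
$$\Gamma\ge c\sum_{|S|\ge2}\sqrt{|S|}\,\hat\varphi(S)^2.\tag{A3}$$

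For the second term, put $\alpha=1-q/2$, $\rho=(q-1)/2$ and $\sigma_i=\sum_{S\ni i}(q-1)^{|S|-1}\hat\varphi(S)^2$. For $i\in V_1$, let $z_i(y)$ be the coefficient of $x_i$ in the row at $y$. Hypercontractivity gives
$$\mathbb E|z_i(y)|^q\ge(z_i^2+\gamma_i)^{q/2},\qquad\gamma_i=\sum_{\emptyset\ne T\subseteq V_2}(q-1)^{|T|}\hat\varphi(T\cup\{i\})^2 .$$
Since $z_i^2+\gamma_i\le\sigma_i$, concavity shows that variable $i$ gains at least $\gamma_i\sigma_i^{-\alpha}/2$. The case $i\in V_2$ is symmetric. Averaging over splits gives
$$\Gamma\ge c\sum_{|S|\ge2}\rho^{|S|}\hat\varphi(S)^2\sum_{i\in S}\sigma_i^{-\alpha},\tag{A4}$$
where terms with $\hat\varphi(S)=0$ are omitted.

For the third term, let $Z_j=\sum_{i\in V_j}|z_i|^{\tilde q}$, $Z=\sum_{i\ne i^*}|z_i|^{\tilde q}$ and $\theta=q/\tilde q<1$. By Jensen's inequality, the gain is at least
$$Z_1^\theta+Z_2^\theta-(Z_1+Z_2)^\theta\ge(2-2^\theta)\min\{Z_1,Z_2\}^\theta .$$
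The minimum is at most $Z$. When $Z>0$, its mean is at least $\mathbb E[Z_1Z_2]/(Z_1+Z_2)\ge Z/4$. Therefore
$$\Gamma\ge cZ^\theta\ge c\Big(\sum_{i\ne i^*}z_i^2\Big)^{q/2}\ge c\,w^{-\alpha}\sum_{i\ne i^*}z_i^2.\tag{A5}$$

We have $\sigma_i\le w$ for $i\ne i^*$, so (A3)–(A5) give
$$\Gamma\ge c\sum_S\hat G(S)^2\big(\sqrt{|S|}+\rho^{|S|}2^{\alpha\lambda}\big).$$
For $k\ge1$,
$$\sqrt k+\rho^k2^{\alpha\lambda}\ge c\big(\sqrt\lambda+\lambda(k+1)2^{-k}\big).$$
Indeed, either $\rho^k\ge2^{-\alpha\lambda/2}$ and the second summand on the left suffices, or $k\ge c\lambda$ and the first does. This proves (A1).

For (A2), let $J=\{i^*\}\cup\{i:\sigma_i>\tau\}$. Since $\sum_i\sigma_i\le C$, we have $|J|\le1+C/\tau$. By (A4), the sets $S\not\subseteq J$ with $2\le|S|\le k$ contribute at most $C\rho^{-k}\tau^\alpha\Gamma$. By (A5), the singletons contribute at most
$$\min\{1,\tau^{1-\tilde q/2}Z\}\le C\tau^{\theta(1-\tilde q/2)}\Gamma.$$
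Take $\tau=2^{-Ck}$ with $C$ large. □

**Lemma 10** *There is a dictionary $\mathcal D^0$, depending only on $q$, with $|\mathcal D^0_m|\le e^m/2$ and the following property. For every dictionary containing it, $e_\varphi(u)\le C\Gamma(u+1)^{-1/4}$.*

*Proof* For each $k\ge1$ and each $r\le2^{Ck}$, take a $2^{-k}$-net of the $L^2$ unit ball of polynomials of degree at most $k$ in $r$ signs. Clip its members to $[-1,1]$. By the volume bound, all nets for a given $k$ fit into $\mathcal D^0_m$ with $m=2^{C_0k^2}$, for a large integer $C_0$.

We may assume $w>0$. Put $k=\lfloor\sqrt{u/(C_0+1)}\rfloor$. If $k\ge\lambda$, then $2^{C_0k^2}\le2^uw$, so (A1) and (A2) give
$$e_\varphi(u)\le C\Gamma k^{-1/2}+C2^{-k}\Gamma+4^{-k}.$$
Here $4^{-k}\le2^{-k}w\le C2^{-k}\Gamma$. If $k<\lambda$, then $u+1\le C\lambda^2$ and $e_\varphi(u)\le w\le C\Gamma/\sqrt\lambda$. □

### Combining Rows and Columns

Put $A_a=(a+2)2^a$, and let $\omega_0$ be a fixed absolute constant.

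**Lemma 11** *For every dictionary $\mathcal D'$ closed under negation, there is a dictionary $\mathcal D''$ with $|\mathcal D''_m|\le e^m/2$ and the following property. Let $\omega\le\omega_0$ be an integer power of 2. Let $G,P_a,Q_b$, for $a,b\ge0$, be $[-1,1]$-valued functions of $(x,y)$ with squared norms at most $\omega$. Suppose that, with sizes measured in $\mathcal D'$,*
$$\mathbb E_y\,\mathrm{size}(P_a(\cdot,y))\le A_a\omega,\qquad\mathbb E_x\,\mathrm{size}(Q_b(x,\cdot))\le A_b\omega .$$
*Then there are functions $g_t$ of $\mathcal D''$-size at most $C(t+2)^{20}2^t\omega$ such that*
$$\sum_{t\ge0}\|G-g_t\|^2\le\sum_a\|G-P_a\|^2+\sum_b\|G-Q_b\|^2+C\omega .$$

*Proof* At stage $t\ge0$, write $T=t+2$, $\delta_t=T^{-3}$ and $\Lambda_t=T^52^t\omega$. We construct increasing orthogonal projections $\Pi_t$ with
$$|\langle P_a,(1-\Pi_t)Q_b\rangle|\le\delta_t\omega\qquad(a+b\le t).\tag{A6}$$

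Suppose first that $\Lambda_t\le1$. Nonzero rows and columns have size at least 1, so $|\langle P_a,Q_b\rangle|\le A_aA_b\omega^2\le\delta_t\omega$. We take $\Pi_t=0$ and $g_t=0$. From now on assume $\Lambda_t>1$, which implies $\log(1+1/\omega)\le CT$.

**Step I: Rarely used variables can be averaged out.** Fix a representation of least size for every row and column. Give $x_i$ the weight
$$\sum_a\frac{\Pr_y[P_a(\cdot,y)\text{ uses }x_i]}{(a+2)^2A_a\omega}.$$
These weights sum to at most 1. Number the $x$-variables by decreasing weight, and treat the $y$-variables likewise. For $a\le t$ and $i>m$, a row of $P_a$ then uses $x_i$ with probability at most $T^2A_a\omega/m$.

Fix $a+b\le t$, and write $P=P_a$, $Q=Q_b$. Let $P^m$ be $P$ averaged over $x_{>m}$, and let $Q^m$ be $Q$ averaged over $y_{>m}$.

For random variables $\xi,\xi'\in[-1,1]$, we have
$$|\mathrm{Cov}(\xi,\xi')|\le2\sqrt{\mathbb E\xi^2\cdot I(\xi;\xi')}.\tag{A7}$$
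To see this, let $\pi$ be their joint law and $\pi'$ the product of its marginals. Factor $\pi-\pi'=(\sqrt\pi-\sqrt{\pi'})(\sqrt\pi+\sqrt{\pi'})$. Then apply Cauchy–Schwarz and $\sum(\sqrt\pi-\sqrt{\pi'})^2\le\mathrm{KL}(\pi\|\pi')$.

Regard the column $\mathsf M=Q^{2m}(x,\cdot)$ as a random variable. Given that $Q(x,\cdot)$ has size $l$, it takes at most $(e(2m+1))^l$ values. A nonnegative integer variable with mean at most $v$ has entropy at most $v(1+\log(1+1/v))$. Thus the entropy of $\mathsf M$ is at most $CA_b\omega(T+\log m)$.

Let $K(y)$ be the set of indices $i>m$ used by the row $P(\cdot,y)$. The chain rule and the independence of the signs give
$$I(x_{K(y)};\mathsf M\mid x_{\le m})\le\sum_{i\in K(y)}I(x_i;\mathsf M\mid x_{<i}).$$
The mean of the right side over $y$ is at most $T^2A_a\omega/m$ times the entropy of $\mathsf M$. Apply (A7) conditionally on $(y,x_{\le m})$, and then use Cauchy–Schwarz. This yields
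$$|\langle P^{2m}-P^m,Q^{2m}\rangle|\le C\omega\sqrt{\frac{\Lambda_t(T+\log m)}{Tm}}.$$
The same argument bounds $|\langle P^m,Q^{2m}-Q^m\rangle|$.

Now set $m=m_t=\lceil C_1T^6\Lambda_t\rceil$ and sum these bounds over $m,2m,4m,\dots$. For a large constant $C_1$,
$$|\langle P,Q\rangle-\langle P^m,Q^m\rangle|\le\delta_t\omega/2.\tag{A8}$$
Note that $\log m\le CT$. Call a function *local* if it depends only on $(x_{\le m},y_{\le m})$.

**Step II: A remaining correlation has a short witness.** Put $\theta=\delta_t/48$, and let $r$ be local. We claim that there is a list of at most $\exp(CT^6\Lambda_t)$ local unit vectors such that
$$\langle P^m,Q^m-r\rangle\ge12\theta\omega\quad\Longrightarrow\quad\langle h,Q-r\rangle\ge4\theta\sqrt\omega\ \text{ for some listed }h.\tag{A9}$$
The list may depend on $\mathcal D',t,a,b,\omega,r$ and on the numbers of local variables, but not on $P$ or $Q$.

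Consider the functions $g$ of $x_{\le m}$ obtained from a member of $\mathcal D'_l$ by assigning some arguments to distinct variables and averaging out the others. Let $\mathrm{len}(g)$ be the least such $l$, with $\mathrm{len}(0)=0$. At most $(e(m+1))^l$ functions have length $l$. Define length for functions of $y_{\le m}$ in the same way. Set
$$\mathrm{pen}(g)=\theta\big(\|g\|^2+\mathrm{len}(g)/A_a\big),$$
so that $\mathbb E_y\,\mathrm{pen}(P^m(\cdot,y))\le2\theta\omega$.

Draw $s=\lceil C_2TA_a/\theta^2\rceil$ independent uniform points $x^1,\dots,x^s$. For each $y$, let $h(\cdot,y)$ maximize
$$\frac1s\sum_{j\le s}g(x^j)Q^m(x^j,y)-\langle g,r(\cdot,y)\rangle-2\,\mathrm{pen}(g),\tag{A10}$$
with a fixed rule for ties. A maximum exists because the penalty grows with the length, and $h$ is local.

Let $\mathrm{dev}_y(g)$ be the sample average in (A10) minus its expectation. Put $Z(y)=\sup_g(|\mathrm{dev}_y(g)|-\mathrm{pen}(g))\ge0$. For $|\xi|\le1$ we have $\mathbb Ee^{\theta(\xi-\mathbb E\xi)}\le e^{\theta^2\mathbb E\xi^2}$. Hence
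$$\mathbb E\exp\big(\theta s(\pm\mathrm{dev}_y(g)-\mathrm{pen}(g))\big)\le e^{-C_2T\,\mathrm{len}(g)}.$$
Using $v_+\le e^{\theta sv}/(\theta s)$ and taking $C_2$ large, we obtain
$$\mathbb EZ(y)\le\frac2{\theta s}\sum_{l\ge1}\big(e(m+1)e^{-C_2T}\big)^l\le\theta\omega/4.$$

By Markov's inequality, the following two events hold together with probability at least $1/2$:

- $\mathbb E_yZ(y)\le\theta\omega$.
- The columns $Q^m(x^j,\cdot)$ have total length at most $4sA_b\omega\le CT^4\Lambda_t$.

On the first event, compare $h(\cdot,y)$ with $P^m(\cdot,y)$ in (A10) and average over $y$. Under the hypothesis of (A9),
$$\langle h,Q-r\rangle-\theta\|h\|^2\ge12\theta\omega-6\theta\omega-2\theta\omega=4\theta\omega .$$
So $h\ne0$, and $h/\|h\|$ satisfies the conclusion of (A9).

The function $h$ is determined by the local coordinates of the sampled points and by the sequence of sampled columns. At most $((s+1)e(m+1))^l$ sequences have total length at most $l$. Thus at most $\exp(CT^5\Lambda_t)$ sequences obey the bound in the second event.

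Run the construction with an independent, uniformly chosen sequence of this kind. Let $\nu$ be the law of the normalized output, where a zero output is replaced by a fixed unit vector. Then $\nu$ does not depend on $P$ or $Q$. It gives mass at least $\frac12\exp(-CT^5\Lambda_t)$ to the halfspace in the conclusion of (A9). Local functions form a space of dimension at most $4^m$, so the Haussler–Welzl theorem provides the list. This removal of shared randomness follows the idea of Newman (1991).

**Step III: Building the projections.** At stage $t$, start from the subspace of the previous stage, and let $\Pi$ denote the current projection. Suppose that (A6) fails for $(a,b)$. Replacing $P_a$ by $-P_a$ if necessary, we may assume that the inner product is positive.

Choose $r$ within $\theta\sqrt\omega$ of $\Pi Q_b$, from a fixed net of the ball of radius $\sqrt\omega$ in the current subspace. Since $r$ is local, (A8) gives
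$$\langle P^m,Q^m-r\rangle\ge(\delta_t/2-\theta)\omega\ge12\theta\omega .$$
Step II then supplies a unit vector $h$ with $\langle h,(1-\Pi)Q_b\rangle\ge3\theta\sqrt\omega$. Adjoin $h$ to the subspace. This increases $\|\Pi Q_b\|^2$ by at least $9\theta^2\omega$.

Since $\|Q_b\|^2\le\omega$ for all $b\le t$, at most $CT^7$ vectors are adjoined through stage $t$. The procedure therefore ends with (A6).

Approximate $\Pi_tG$ within $\delta_t\sqrt\omega$ from a fixed net of the same ball in the final subspace. Clip the result to $[-1,1]$ and call it $g_t$. Then
$$\|G-g_t\|^2\le\|(1-\Pi_t)G\|^2+\delta_t^2\omega.\tag{A11}$$

We count the possible functions $g_t$, up to the numbering of the variables. The numbers of local variables have at most $m_t^2$ possibilities. Each adjunction is specified by its stage and by $a,b,r,h$, which gives at most $\exp(CT^8\Lambda_t)$ choices. Hence, for given $(t,\omega)$, there are at most $\exp(CT^{15}\Lambda_t)$ possible functions, each of at most $2m_t$ variables.

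Place these functions in $\mathcal D''_M$, where $M=\lceil C_3T^{15}\Lambda_t\rceil$ and $C_3$ is so large that they number at most $e^{M/4}$. For given $M$ we have $t<M$, and $t$ determines $\omega$. Thus $|\mathcal D''_M|\le Me^{M/4}\le e^M/2$.

**Step IV: Summing the errors.** Any three vectors in a Hilbert space satisfy
$$\|f\|^2\le\|f-f_1\|^2+\|f-f_2\|^2+2\langle f_1,f_2\rangle,$$
since the difference of the two sides is $\|f-f_1-f_2\|^2$. The use we make of this is modeled on the conditional information inequality of Zhang and Yeung (1997).

Fix a horizon $t_1$. Put $\Delta_t=\Pi_{t+1}-\Pi_t$ for $t<t_1$, and $\Delta_{t_1}=1-\Pi_{t_1}$. For $a+b=t$, (A6) gives $|\langle\Delta_tP_a,\Delta_tQ_b\rangle|\le2\delta_t\omega$. Hence
$$\|\Delta_tG\|^2\le\|\Delta_t(G-P_a)\|^2+\|\Delta_t(G-Q_b)\|^2+4\delta_t\omega .$$
Sum over all $(a,b)$ with $a+b\le t_1$. The $\Delta_t$ are mutually orthogonal projections, so
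$$\sum_{t\le t_1}\|(1-\Pi_t)G\|^2=\sum_{t\le t_1}(t+1)\|\Delta_tG\|^2\le\sum_a\|G-P_a\|^2+\sum_b\|G-Q_b\|^2+C\omega .$$
Let $t_1\to\infty$ and apply (A11). □

### Proof of Theorem 1

Write $\mathcal K(\varphi)=\sum_ue_\varphi(u)$. We show by induction on $N$ that, for a fixed constant $K$, some dictionary gives
$$\mathcal K(\varphi)\le K\big(3\,\mathrm{Inf}_q[\varphi]-\Phi(\varphi)\big)\tag{A12}$$
for all functions of at most $N$ variables. For one variable, the left side is zero and the right side is nonnegative.

Let $\mathcal D$ work for $N-1$. Take $\varphi$ with $2\le|V|\le N$, and fix a split with both sides nonempty. We measure rows $\varphi_y$ and columns $\varphi^x$ with $\mathcal D$. Assume for now that $w>0$.

Let $w_y=\|G(\cdot,y)\|^2$, and let $v_y$ be the squared norm of the part of $G(\cdot,y)$ of degree at most 1. The difference $f_y=G(\cdot,y)-G_{\varphi_y}$ is affine, depends on at most two variables, and takes values in $[-1,1]$. By this and the optimality of $\ell_{\varphi_y}$,
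$$w_{\varphi_y}\le w_y\le w_{\varphi_y}+v_y.$$
Define $P_a$ row by row.

- If $2^aw_y<1$, set $P_a(\cdot,y)=0$. Then $e_{\varphi_y}(a)=w_{\varphi_y}$, so the squared error in this row is at most $e_{\varphi_y}(a)+v_y$.
- Otherwise, round the values of $f_y$ to multiples of $4^{-a}$, add a minimizer $g$ for $e_{\varphi_y}(a)$, and clip to $[-1,1]$. Since $4^{-a}\le2^{-a}\sqrt{w_y}$, the squared error is at most $e_{\varphi_y}(a)+3\cdot2^{-a}w_y$.

Up to renaming variables, at most $e^{C(l+a+1)}$ rows of the second kind have $\mathrm{size}(g)=l$. Hence there is a dictionary $\mathcal D'$, closed under negation and depending only on $\mathcal D$, in which each such row has size at most $C(l+a+1)\le CA_aw_y$. We also have $\|P_a\|^2\le9w$.

The first case occurs for at most $1+\log_2(1/w_y)$ values of $a$, and $v_y\log_2(w/w_y)\le w$. Rows with $w_y=0$ contribute nothing. Therefore
$$\sum_a\|G-P_a\|^2\le\mathbb E_y\mathcal K(\varphi_y)+Cw+\lambda\sum_{|S\cap V_1|\le1}\hat G(S)^2 .$$
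Under the random split, $|S\cap V_1|\le1$ has probability at most $2(|S|+1)2^{-|S|}$. By (A1), the last two terms have mean at most $C\Gamma$.

Construct $Q_b$ symmetrically, and apply Lemma 11 with $\omega$ a power of 2 between $Cw$ and $2Cw$. Take $\mathcal D^0\cup\mathcal D''$ as the dictionary for $N$. It depends on neither $\varphi$ nor the split.

For a large integer $C_4$, put $u(t)=t+C_4\lceil\log_2(t+2)\rceil$. Then $\mathrm{size}(g_t)\le2^{u(t)}w$. Averaging over splits gives
$$\sum_te_\varphi(u(t))\le\mathbb E_{\rm split}\big[\mathbb E_y\mathcal K(\varphi_y)+\mathbb E_x\mathcal K(\varphi^x)\big]+C\Gamma .$$
The integers skipped by $u(\cdot)$ form blocks of length $C_4$, and block $j\ge0$ starts no earlier than $2^j-1$. By Lemma 10, they contribute at most $C\Gamma$. So the last display holds with $\mathcal K(\varphi)$ on the left. This is trivially true when $w=0$ as well.

Finally, $\mathrm{Inf}_q[\varphi]=\mathbb E_y\mathrm{Inf}_q[\varphi_y]+\mathbb E_x\mathrm{Inf}_q[\varphi^x]$. The induction hypothesis gives
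$$\mathcal K(\varphi)\le K\big(3\,\mathrm{Inf}_q[\varphi]-\Phi(\varphi)-\Gamma\big)+C\Gamma .$$
This constant $C$ depends on neither $K$ nor $N$. Choosing $K=C$ proves (A12). □

## Appendix B: Proof of Theorem 2

**Step I: Separating level sets.** We construct $\mathcal A$ so that every Lipschitz $\varphi:[0,1]^d\to[0,1]$ has a set $A\in\mathcal A$ with
$$\mu(B)\le\frac Cu\,\mathbb E|\nabla\varphi|_q^q,\qquad B=(\{\varphi=1\}\setminus A)\cup(\{\varphi=0\}\cap A),\tag{B1}$$
and with $A=\emptyset$ whenever $\mathbb E\varphi<2^{-u-2}$.

Following the encoding of Benjamini et al. (2016), write the quantile of each coordinate in binary. The digits are independent fair bits. Integrating along a segment of length $2^{-j}$ shows that digit $j$ of coordinate $k$ satisfies
$$\mathbb E|D_{k,j}\varphi|^q\le C2^{-jq}\,\mathbb E|\partial_k\varphi|^q .$$
Let $\bar\varphi$ be the conditional mean of $\varphi$ given the first $u$ digits of every coordinate. The Efron–Stein and Jensen inequalities give
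$$\|\varphi-\bar\varphi\|^2\le C2^{-u}\,\mathbb E|\nabla\varphi|_q^q,\qquad\mathrm{Inf}_q[\bar\varphi]\le C\,\mathbb E|\nabla\varphi|_q^q .$$

Apply Theorem 1 with $N=du$. If $q=1$, use the exponent $3/2$ and the bound $\mathrm{Inf}_{3/2}\le\mathrm{Inf}_1$. We obtain $g$ of size at most $2^uw_{\bar\varphi}$ with
$$\|\varphi-\ell_{\bar\varphi}-g\|^2\le Cu^{-1}\,\mathbb E|\nabla\varphi|_q^q .$$
Round $\ell_{\bar\varphi}$ down to multiples of $1/8$ to get $\tilde\ell$, and set $A=\{\tilde\ell+g>1/2\}$. Markov's inequality proves (B1).

The number of possible sets $A$ is at most $\exp(C2^u\log(2du))$, and each depends on at most $2^u+1$ coordinates. If $\mathbb E\varphi<2^{-u-2}$, then $g=0$ and $\ell_{\bar\varphi}\le2\mathbb E\varphi<1/2$, so $A=\emptyset$.

**Step II: Dyadic truncation.** We use the truncation method of Maz'ya (2011). Let $F\ge0$ be Lipschitz, let $p\in\{q,2\}$, and fix $0<\gamma\le1$. For $k\in\mathbb Z$, apply Step I to $\min\{1,(2^{-k}F-1)_+\}$, obtaining sets $A_k$ and $B_k$. Put
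$$S=\sum_k2^{k\gamma}\mathbb I_{A_k},\qquad Z=\sup_k2^k\mathbb I_{B_k}.$$
A point of $A_k$ has $\max\{F,Z\}\ge2^k$, and a point with $F\ge2^{k+1}$ lies in $A_k\cup B_k$. Together with (B1), this gives
$$(F/4)^\gamma-Z^\gamma\le S\le C(F^\gamma+Z^\gamma),\qquad\mathbb EZ^p\le\frac Cu\,\mathbb E\big[F^{p-q}|\nabla F|_q^q\big].\tag{B2}$$
By Markov's inequality, $A_k$ is empty unless $2^k\le2^{u+2}\|F\|_p$. The coefficients of the nonempty sets in $S$ therefore sum to at most $C2^u\|F\|_p^\gamma$.

Now let $f$ be a signed Lipschitz function and let $p>1$. Apply this construction to $f_+$ and $f_-$ with $\gamma=p-1$. Let $\tau$ be the difference of the two sums, and let $Z$ be the larger of the two error functions. By Young's inequality,
$$f\tau\ge c|f|^p-CZ^p,\qquad|\tau|\le C(|f|+Z)^{p-1},\qquad\mathbb EZ^p\le\frac Cu\,\mathbb E\big[|f|^{p-q}|\nabla f|_q^q\big].\tag{B3}$$
The absolute coefficients of $\tau$ sum to at most $C2^u\|f\|_p^{p-1}$.

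**Step III: Conclusion.** If $q=1$, apply (B3) with $f=h$ and $p=2$. Then
$$c\|h\|^2\le Cu^{-1}\|h\|\,\|H'\|+C2^u\|h\|\,\|h\|_{\mathcal A},$$
which is the claim.

Let $q>1$. Put $\gamma=2/q-1$, $q'=q/(q-1)$ and $f_I=H^\gamma h_I$. These functions are Lipschitz, and almost everywhere
$$\sum_I|f_I|^q=H^2,\qquad|\nabla H|_q\le H',\qquad\sum_I|\nabla f_I|_q^q\le CH^{2-q}H'^q .$$
Apply (B3) to each $f_I$ with $p=q$, obtaining $\tau_I$ and $Z_I$. Apply (B2) to $H$ with $p=2$ and this $\gamma$, obtaining $S$ and $Z_0$. Set $U=Z_0+(\sum_IZ_I^q)^{1/2}$. By Hölder's inequality,
$$\mathbb EU^2\le Cu^{-1}\|H\|^{2-q}\|H'\|^q.$$

Consider $\Psi=S\sum_Ih_I\tau_I$, and fix a small constant $c'>0$. Where $U<c'H$, we have $S\ge cH^\gamma$ and $\sum_If_I\tau_I\ge cH^2$, so $\Psi\ge cH^2$. Elsewhere,
$$|\Psi|\le S\,H\,|(\tau_I)|_{q'}\le CU^{\gamma+1+2/q'}=CU^2.$$
Thus $\Psi\ge cH^2-CU^2$ in both cases. The bounds on the coefficients and Hölder's inequality give
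$$\mathbb E\Psi\le C4^u\|H\|^\gamma\sum_I\|f_I\|_q^{q-1}\|h_I\|_{\mathcal A}\le C4^u\|H\|\Big(\sum_I\|h_I\|_{\mathcal A}^q\Big)^{1/q}.$$
Substituting both estimates into $c\|H\|^2\le\mathbb E\Psi+C\,\mathbb EU^2$ completes the proof. □

## Appendix C: Proof of Theorem 3

**Part (i).** Put $q_j=2j/(j+1)$ and $q=q_\beta$. Let $g$ be a difference of two members of $\mathcal F$. By Rademacher's theorem and the Bohnenblust–Hille inequality,
$$\sum_{I\in[d]^j}|\partial_Ig|^{q_j}\le C\quad\text{almost everywhere, for }1\le j\le\beta.\tag{C1}$$
Apply Theorem 2 to the families $(\partial_Ig)_{I\in[d]^j}$ for $j=0,\dots,\beta-1$. This gives
$$\|g\|\le Cu^{-(\beta+1)/2}+C4^u\sum_{j<\beta}\Big(\sum_{I\in[d]^j}\|\partial_Ig\|_{\mathcal A}^q\Big)^{1/q}.\tag{C2}$$
For $1\le j<\beta$, we have $q_j<q$, and (C1) gives $\sum_I\|\partial_Ig\|_{\mathcal A}^{q_j}\le C$. Let $\delta=2^{-C'u}$ with $C'$ large. If $\|\partial_Ig\|_{\mathcal A}\le C\delta$ for all $|I|<\beta$, the second term of (C2) is then at most $C2^{-u}$.

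Let $\mathsf D_Ig$ be the iterated difference quotient of step $\delta$ in the coordinates of $I$. In coordinate $i$, use forward steps if the base point has $x_i\le1/2$, and backward steps otherwise. For $|I|<\beta$, we have $|\partial_Ig-\mathsf D_Ig|\le C\delta$.

The operator $\mathsf D_I$ moves fewer than $\beta$ coordinates. By Assumption 2, its norm on $L^1(\mu)$ is at most $C\delta^{-\beta}$. For small $c$, the *tests*
$$\tau=\pm c\,\delta^\beta\,\mathsf D_I^*\,\mathbb I_{A\cap A'}\qquad(|I|<\beta,\ A,A'\in\mathcal A)$$
are therefore bounded by 1. Each depends on at most $C2^u$ coordinates, and the logarithm of their number is at most $C4^u\log(2d)$. We have shown that
$$\langle g,\tau\rangle\le\delta^{\beta+1}\text{ for all tests}\quad\Longrightarrow\quad\|g\|\le Cu^{-(\beta+1)/2}.\tag{C3}$$

We finish with a boosting argument of the kind used by Trevisan et al. (2009). Given $f\in\mathcal F$, start from $f_0=0$. While some test has $\langle f-f_t,\tau\rangle>\delta^{\beta+1}$, let $f_{t+1}$ be the $L^2$ projection of $f_t+\delta^{\beta+1}\tau$ onto the compact convex set $\mathcal F$.

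Each step decreases $\|f-f_t\|^2$ by at least $\delta^{2\beta+2}$, so there are at most $2^{Cu}$ steps. The final iterate is determined by the sequence of tests, and by (C3) these iterates form the required net. Averaging out coordinates maps $\mathcal F$ into itself and is a contraction. Hence the projection introduces no new coordinates, and each iterate depends on at most $2^{Cu}$ of them.

**Part (ii).** Divide the cube into $M^d$ cells of side $h=1/M$. On each cell, write $f\in\mathcal F$ as its Taylor polynomial of degree $\beta-1$ at the center plus a remainder. After the cell is rescaled to the unit cube, the remainder lies in $h^\beta\mathcal F$. The conditional distribution then satisfies Assumption 2 with $\bar p^2$ in place of $\bar p$.

Part (i) with $u=d$ covers the remainders with radius $Ch^\beta d^{-(\beta+1)/2}$. The total log-cardinality is at most $M^d2^{Cd}$.

We encode the polynomials as Kolmogorov and Tikhomirov (1959) do. At each center, round each partial derivative of order $j<\beta$ to a multiple of $h^{\beta-j}d^{-2\beta}$. This changes the polynomial on its cell by at most $Ch^\beta d^{-\beta-1}$.

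Order the cells so that each one after the first shares a face with an earlier one. Taylor's formula along one coordinate predicts each derivative of order $j$ within $Ch^{\beta-j}$ from the earlier rounded values. This leaves $Cd^{2\beta}$ choices for each of at most $\beta d^\beta$ values. The log-cardinality is at most
$$Cd^\beta\big(\log M+M^d\log(2d)\big)\le(CM)^d.$$
Projecting the resulting net onto $\mathcal F$ does not increase its radius. □

## Appendix D: Proofs of Theorems 4 and 5

### Proof of Theorem 4

Apply the Dvoretzky–Kiefer–Wolfowitz inequality to each coordinate. With probability at least $1-1/n$, all marginal distribution functions of $\mu$ and $\hat\mu$ differ by at most
$$\delta_n=C\sqrt{\log(2dn)/n}.$$
On this event, coupling by quantiles moves each point by at most $\bar p\,\delta_n$ in the sup norm. The target and the members of the net are Lipschitz in that norm. So the radius of the net under $\mu$ exceeds its radius under $\hat\mu$ by at most $C\delta_n$.

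If $d\ge\log n$, then $\delta_n\le Cn^{-1/4}$. Otherwise $\delta_n\le C\sqrt{\log n/n}$. In both cases $\delta_n\le Cr_{n,d}$.

Least squares over a finite class $\mathcal N$ of $[0,1]$-valued functions satisfies
$$\mathbb E\|\hat\eta-\eta\|^2\le2\min_{f\in\mathcal N}\|f-\eta\|^2+C(1+\log|\mathcal N|)/n$$
(Györfi et al., 2002, Theorem 7.1). If $M\ge1$, the radius is at most $Cr_{n,d}$, and
$$\log|\mathcal N|/n\le2^{-d}n^{-2\beta/(2\beta+d)}\le Cr_{n,d}^2.$$

If $M=0$, then $n^{1/(2\beta+d)}<2C_*$, so $r_{n,d}\ge c(\log n)^{-(\beta+1)/2}$. Choose the constant in $u$ so that the factor $2^{Cu}$ of Theorem 3 is $O(n^{1/8})$. The radius is again at most $Cr_{n,d}$, and $\log|\mathcal N|/n\le Cn^{-3/8}$.

The exceptional event contributes at most $1/n\le Cr_{n,d}^2$. □

### Proof of Theorem 5

Random functions have small derivative tensors, as in the Kahane–Salem–Zygmund construction (Kahane, 1985). Bounding these tensors at all points would cost a logarithmic factor. We instead remove the exceptional points with a multiscale decomposition in the style of Fröhlich and Spencer (1983).

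Let $W$ be the smooth centered Gaussian field on $\mathbb R^k$ with covariance $\exp(-|z-z'|_2^2/2)$. Let $[f](z)$ be the maximum of $|\partial_{v_1}\cdots\partial_{v_j}f(z)|$ over $0\le j\le\beta$ and Euclidean unit vectors $v_i$. Put $c_0=\mathbb E\min\{1,W(0)_+\}$.

**Lemma 12** *For all $k,M\ge1$, there is a smooth $\zeta:\mathbb R^k\to[0,1]$, determined by $W$, with $[\zeta W]\le C\sqrt k$ on $[0,M]^k$ and $\Pr[\zeta(z)\ne1]\le c_0/8$ for every $z$.*

*Proof* Let $A$ be a large constant, and put $R_j=100^j$. Let $B_0$ be the set of rational points of $[0,M]^k$ at which $[W]>A\sqrt k$. Define
$$B_{j+1}=\{z\in B_j:R_j\le|z-z'|_2\le10R_j\text{ for some }z'\in B_j\}.$$
These sets are eventually empty. Two points of $B_j\setminus B_{j+1}$ are at distance less than $R_j$ or more than $10R_j$, so this set falls into separated clusters.

In each cluster, take the first point in a fixed enumeration of the rational points. Center a radial bump there, equal to 1 within distance $2R_j$ and to 0 beyond $3R_j$. The bumps at scale $j$ have disjoint supports. Their sum $b_j$ has directional derivatives of order $i\le\beta$ bounded by $CR_j^{-i}$.

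Set $\zeta=\prod_j(1-b_j)$. Since $\sum_jR_j^{-1}<2$, the product rule gives $[\zeta]\le C$. Also, $\zeta$ vanishes near every point of the cube at which $[W]>A\sqrt k$. Hence $[\zeta W]\le CA\sqrt k$.

Suppose that $\zeta(z)\ne1$. Then, for some $j$, a point of $B_j$ lies within $3R_j$ of $z$. Unfolding the definition of $B_j$ produces $2^j$ points of $B_0$, arranged as the leaves of a binary tree. The descendants of a point of $B_i$ lie within $R_i/9$ of it. So the two groups of $2^i$ points joined at level $i$ are at distance at least $R_i/2$.

Round these points to a maximal 1-separated subset of $\mathbb R^k$, obtaining $y_1,\dots,y_{2^j}$. A ball of radius $R$ contains at most $(2R+1)^k$ points of that subset. Level $i$ introduces $2^{j-1-i}$ points, each within $10R_i$ of an earlier one. Since $\sum_i(i+1)2^{-i}<\infty$, there are at most $\exp(Ck2^j)$ possible rounded configurations.

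Fix such a configuration, and put
$$\Sigma=\sum_l\ \sup_{|z'-y_l|_2\le1}[W](z').$$
Each summand is the supremum of a Gaussian process of bounded variance, whose covering numbers at scale $\epsilon$ are at most $(C/\epsilon)^{(\beta+1)k}$. Dudley's bound gives $\mathbb E\Sigma\le C2^j\sqrt k$.

Two directional derivatives of $W$ of order at most $\beta$, taken at points at distance $R$, have covariance at most $Ce^{-R}$ in absolute value. Thus $\Sigma$ is the supremum of a centered Gaussian process with variance at most
$$C2^j\Big(1+\sum_i2^ie^{-R_i/2}\Big)\le C2^j.$$
For large $A$, Gaussian concentration gives $\Pr[\Sigma>A2^j\sqrt k]\le\exp(-cA^2k2^j)$.

A union bound now gives $\Pr[\zeta(z)\ne1]\le\sum_j\exp((C-cA^2)k2^j)$. This is at most $c_0/8$ when $A$ is large. □

*Proof of Theorem 5* Set
$$k=\min\{d,\lceil\log n\rceil\},\qquad M=C_5n^{1/(2\beta+k)},\qquad\epsilon=c_1M^{-\beta}k^{-(\beta+1)/2},$$
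where $C_5\ge3$ is large and $c_1$ is small. Then $\epsilon\ge c\,r_{n,d}$. With $z=M(x_1,\dots,x_k)$, define
$$\eta(x)=\tfrac12+\epsilon\,\zeta(z)W(z).$$
Vectors in $[-1,1]^k$ have Euclidean norm at most $\sqrt k$. By Lemma 12, $\eta$ therefore satisfies Assumption 1, and $|\eta-1/2|\le M^{-\beta}/2$.

Let $\Omega$ be the event that $\zeta\ne1$ on at most a fraction $c_0/4$ of the cube. It has probability at least $1/2$. Our prior is the law of $W$ conditioned on $\Omega$.

For a classifier $h$, put
$$F_h=\int\min\{1,((1-2h(x))W(z))_+\}\,dx.$$
On $\Omega$, we have $R(h)-R^\star\ge2\epsilon(F_h-c_0/4)$.

For fixed $h$ and the unconditioned field, $F_h$ has mean $c_0$. It is 1-Lipschitz in the $L^2(dx)$ norm of the field. The covariance operator of the field has norm at most $(\sqrt{2\pi}/M)^k$. Gaussian concentration thus gives
$$\Pr[F_h\le c_0/2\mid\Omega]\le2\exp(-c(M/3)^k).$$

Let $\mathbb P$ be the joint law of $W$ and the data under the prior. Let $\mathbb Q$ be the same law with the labels replaced by independent fair coins. The event $E=\{F_{\hat h}\le c_0/2\}$ obeys the preceding bound under $\mathbb Q$. Moreover, $\mathrm{KL}(\mathbb P\|\mathbb Q)\le nM^{-2\beta}\le n^{k/(2\beta+k)}$. For large $C_5$, Fano's inequality gives
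$$\mathbb P(E)\le\frac{n^{k/(2\beta+k)}+\log2}{c(C_5/3)\,n^{k/(2\beta+k)}-\log2}\le\frac12 .$$
The average excess error under the prior is therefore at least $c_0\epsilon/4$. □

## Appendix E: Proofs of Theorems 7 and 8

### Proof of Theorem 7

When $d\ge\log n$, Algorithm 1 uses net (i). Its output $\hat\eta$ is Lipschitz and depends on $m\le Cn^{1/8}$ coordinates. Put $\epsilon=(\log n)^{-(\beta+1)/2}$, $N=\lceil1/\epsilon\rceil$ and $D=\lceil\epsilon^{-2}\rceil$.

Let $\bar\eta$ be the $\hat\mu$-average of $\hat\eta$ over the cells of the regular grid with $N$ bins per coordinate. Then $|\bar\eta-\hat\eta|\le C\epsilon$. Under $\hat\mu$, the orthogonal Hoeffding decomposition $\bar\eta=\sum_S\bar\eta_S$ satisfies
$$\sum_S|S|\,\|\bar\eta_S\|^2=\sum_k\mathbb E\,\mathrm{Var}_{x_k}\bar\eta\le\sum_k\mathbb E\,\mathrm{Var}_{x_k}\hat\eta\le\bar p\,\mathbb E|\nabla\hat\eta|_1\le C .$$
Keeping only the terms with $|S|\le D$ thus costs at most $C\epsilon$ in $L^2(\hat\mu)$.

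On the good event in the proof of Theorem 4, the $\mu$-probability of a grid cell in these $m$ coordinates is at most $(1+2\bar pN\delta_n)^m\le C$ times its $\hat\mu$-probability. So the truncation also costs at most $C\epsilon$ in $L^2(\mu)$. Clipping controls the exceptional event. Theorem 4 and (1) then give the error bounds.

Each retained term is a tree of depth at most $D\lceil\log_2N\rceil$, with at most $N^D$ leaves. There are at most $(m+1)^D$ terms, which gives the stated size. □

### Proof of Theorem 8

For the upper bound, we may assume that $s$ is large. Apply Theorem 3(i) with $u=\lceil c\log\log s\rceil$. Discretize the approximant with $u$ bins in each of its at most $2^{Cu}$ coordinates. For small $c$, this is a tree with at most $s$ leaves and $L^2$ error $C/u$. Now apply (1).

For the lower bound, we use a continuous form of the tribes function of Ben-Or and Linial (1990). O'Donnell and Wimmer (2007) study related approximation questions for Boolean functions.

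Put $a=e^{-4}/3$, and let $w$ be the least integer with $2^w\ge16\log(s/a)$. Choose $2^w$ disjoint groups $J$ of $w$ coordinates, and define
$$g(x)=\max_J\min_{j\in J}x_j,\qquad\eta=\tfrac12+\min\{1,L\}\big(g-\tfrac12\big).$$
This target satisfies Assumption 1. Let
$$A_+=\{g\ge\tfrac12+\tfrac1{2w}\},\qquad A_-=\{g\le\tfrac12-\tfrac1{2w}\}.$$
Then $\mu(A_-)\ge(1-e2^{-w})^{2^w}\ge3a$.

Consider a leaf $B=\prod_jB_j$ of volume at least $a/s$. It satisfies $\sum_j(1-|B_j|)\le\log(s/a)$. Hence at least half of the groups have $\sum_{j\in J}(1-|B_j|)\le1/8$. Conditionally on $B$, all coordinates of such a group exceed $\frac12+\frac1{2w}$ with probability at least
$$\prod_{j\in J}\Big(\frac12-\frac1{2w}-(1-|B_j|)\Big)\ge\frac12\Big(\frac12-\frac1{2w}\Big)^w\ge2^{-w-3}.$$
The groups are conditionally independent, so $\mu(A_+\mid B)\ge1-e^{-1/16}$.

The leaves of volume below $a/s$ have total volume at most $a$. If the tree predicts 0 on volume at least $2a$, it therefore mislabels a subset of $A_+$ of volume at least $a(1-e^{-1/16})$. Otherwise it mislabels a subset of $A_-$ of volume at least $a$. On both sets $|2\eta-1|\ge\min\{1,L\}/w$. The excess error is thus at least $c/w\ge c/\log\log s$. □
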